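# A short proof that travel time can be minimized in polynomial time in consistent time-dependent networks with waits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study paths of minimum travel time in a network whose arc travel times are continuous, piecewise linear and consistent (FIFO). Waiting is allowed at prescribed nodes and costs nothing, but its total may not exceed $W$. Omer and Poss solved this problem within the time of $\mathcal{O}(nR)$ shortest path computations, for $n$ nodes, $m$ arcs and $R\geq 1$ breakpoints. We give a short proof of their theorem, with the smaller bound of $\mathcal{O}(R(m+n\log n))$ arithmetic operations. The proof reverses the constraint and looks for the earliest arrival after waiting *at least* $W$. Additional waiting is then harmless, so a known construction for unlimited waiting applies, and $W$ enters only through the initial labels of one last shortest path computation.

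**keywords:** Time-dependent networks; Shortest paths; Waiting; Breakpoints; Time-expanded networks.

## 1 Introduction

A vehicle must go from an origin $o$ to a destination $d$ in a directed graph where the time needed to cross an arc depends on when the arc is entered. The network is consistent: entering an arc later never results in leaving it earlier. Waiting therefore cannot advance the arrival, but it can reduce the time spent driving, for instance by letting a traffic peak pass. We wish to minimize the driving time when the total wait is at most $W$. This objective is natural when emissions matter, or when the driver has a limited amount of other work to do while parked [10].

### 1.1 Context and previous works

In consistent networks, Dijkstra's algorithm computes earliest arrival times [3, 8, 11] and, after reversing time, latest departure times [1, 2]. Foschini, Hershberger and Suri [4] used the breakpoints of the travel time functions to minimize travel time when waiting is allowed only at the origin. With individual bounds on the waits at the nodes, the problem is $\mathcal{NP}$-hard [9].

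We know of two polynomial algorithms for a single global bound. Omer and Poss [10] follow the optimal travel time to every node as the waiting budget grows from $0$ to $W$. They prove that these functions are concave between consecutive critical budgets, and they find each critical budget by $n$ back-propagations.

Independently, He, Boland, Nemhauser and Savelsbergh [6, 7] treat unlimited waiting with a time-expanded network, built from forward and backward shortest path trees rooted at the breakpoints. According to the comparison in [10, Section 1.3], on which our account of their method relies, they handle the bound $W$ by solving up to $\mathcal{O}(nR^2)$ problems with unlimited waiting, where $n$ counts the nodes and $R$ the breakpoints.

### 1.2 Definitions and notations

The input consists of a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, nodes $o$ and $d$ with $d$ reachable from $o$, a set $U\subseteq V$ of nodes where waiting is allowed, and a bound $W\geq 0$. Each arc $e$ has a continuous travel time function $C_e:[0,\infty)\to[0,\infty)$. Its domain is divided into finitely many closed intervals, the *pieces*, which are listed in order. The function is affine on each piece and constant on the last one. The positive endpoints of the pieces are its *breakpoints*, and $R$ is their total number over all arcs. A vehicle entering $e$ at time $t$ leaves it at time

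$$f_e(t)=t+C_e(t).$$

The following is assumed throughout.

**Assumption 1** (Consistency). *Every function $f_e$ is non-decreasing.*

A *state* is a pair $(v,t)$ formed by a node and a time. A *path-with-waits* $(p,\mathrm{w})$ consists of a path $p=(v_1=o,\dots,v_\sigma)$ and of waits $\mathrm{w}_1,\dots,\mathrm{w}_\sigma\geq0$, with $\mathrm{w}_i=0$ when $v_i\notin U$. As in [10], paths may repeat nodes. The vehicle starts in state $(o,0)$ and waits $\mathrm{w}_i$ upon reaching $v_i$. We write $C(p,\mathrm{w})$ for the time spent on the arcs and $|\mathrm{w}|=\sum_i\mathrm{w}_i$ for the total wait. The *end time* is $C(p,\mathrm{w})+|\mathrm{w}|$, and the *final state* is $v_\sigma$ paired with the end time. The problem is

$$T_d(W)=\min\{C(p,\mathrm{w}) : p \text{ ends at } d,\ |\mathrm{w}|\leq W\}. \tag{TDSPW}$$

Running times count arithmetic operations and comparisons. We denote by $SPP(n,m)$ the time needed to solve a static shortest path problem with $n$ nodes and $m$ arcs.

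### 1.3 Contributions

We prove the following result.

**Theorem 1.** *For travel time functions as in Section 1.2 satisfying Assumption 1, and for every $U\subseteq V$,* TDSPW *has an optimal solution, and one can be computed in $\mathcal{O}((R+1)(m+n\log n))$.*

Since $SPP(n,m)=\Omega(n+m)$, this implies the bound $\mathcal{O}(n\times R\times SPP(n,m))$ of [10, Theorem 1], where the static case $R=0$ is tacitly excluded. With the usual value $SPP(n,m)=\mathcal{O}(m+n\log n)$, the gain is a factor $n$. Zero travel times and slopes equal to $-1$ are allowed, and the cost of evaluating the functions $C_e$ is included.

Several ingredients come from earlier work, although we prove them all here. Moving a path in time until it meets a breakpoint is the idea of [4]. Its use between consecutive waits (Proposition 2) and the network of Section 4 are adapted from the treatment of unlimited waiting by He et al. [6, 7]. The monotonicity behind Proposition 1, and the splitting of a solution at its last wait, have counterparts in [10, Proposition 2 and Theorem 2].

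Our contribution is to combine these ingredients under the reversed constraint $|\mathrm{w}|\geq W$. Moving part of a path so as to save travel time increases the total wait. This may violate $|\mathrm{w}|\leq W$, but it preserves $|\mathrm{w}|\geq W$. A single computation with unlimited waiting, followed by one run of Dijkstra's algorithm, is then enough. The recurrences, concavity analysis, critical budgets and back-propagation lemmas of [10] are not needed, and neither is the family of subproblems of He et al. The only result on time-dependent networks that we use without proof is Dijkstra's algorithm.

### 1.4 Outline

Section 2 recalls Dijkstra's algorithm and reverses the constraint. Section 3 shows that a breakpoint can be assumed to occur between any two consecutive waits. Section 4 gives the algorithm and proves Theorem 1.

## 2 Preliminaries

We use two standard forms of Dijkstra's algorithm in consistent networks [1, 2, 8, 11]. Both concern paths without waits, possibly with no arc, and both return paths that realize their labels.

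- A *forward search* is given starting times $s:V\to[0,+\infty]$. It labels each node with the earliest time at which it can be reached by a path leaving some node $u$ at time $s(u)$, or with $+\infty$ if there is none.
- A *backward search* is given a state $(v,\tau)$. It labels each node with the latest time at which a path can leave it and reach $v$ no later than $\tau$, or with $-\infty$ if there is none.

With Fibonacci heaps [5], a search takes $\mathcal{O}(m+n\log n)$ operations and at most one function evaluation per arc. A forward search evaluates $f_e$ at the final label of the tail of $e$. A backward search evaluates

$$g_e(t)=\max\{x\geq 0: f_e(x)\leq t\},\qquad \text{with } \max\emptyset=-\infty,$$

at the final label of the head of $e$.

We assume that $W>0$, since otherwise one forward search solves the problem. We also assume that $d\in U$. This does not change the optimum, because any solution can be cut at its first arrival at $d$.

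Call a path-with-waits *rested* if it ends at $d$ and satisfies $|\mathrm{w}|\geq W$. Rested paths-with-waits exist, because $d$ is reachable and belongs to $U$.

**Proposition 1.** *Suppose that $(p,\mathrm{w})$ has the smallest end time $\theta^*$ among rested paths-with-waits. Then $T_d(W)=\theta^*-W$, and shortening the waits of $(p,\mathrm{w})$ in any way to a total of $W$ gives an optimal solution of* TDSPW.

*Proof.* By consistency, shortening waits delays no arrival and no departure. The shortened solution therefore ends by time $\theta^*$, and its travel time is at most $\theta^*-W$.

Conversely, take a feasible solution with travel time $c$, and prolong its final wait at $d$ until its total wait is $W$. It is now rested and ends at time $c+W$, so $c\geq\theta^*-W$. □

## 3 Structure of optimal paths

**Definition 1.** *The* anchors *are the state $(o,0)$ and the states $(v,\tau)$ such that $\tau$ is a breakpoint of an arc leaving $v$. The $k\geq0$ positive waits of a path-with-waits cut it into* legs *$P_0,\dots,P_k$, each traveled without waiting. A leg is* anchored *if one of the states it visits, its first and last included, is an anchor.*

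There are at most $R+1$ anchors. The legs $P_0$ and $P_k$ may have no arc, and $P_0$ is always anchored.

**Proposition 2.** *For every path-with-waits, there is one with the same final state and at least the same total wait in which all legs, except possibly the last, are anchored.*

*Proof.* Among the paths-with-waits with the same final state and at least the same total wait, choose one with the fewest unanchored legs. Suppose that $P_i$ is unanchored, with $0<i<k$. Let $\alpha$ be the time at which $P_{i-1}$ ends and $\beta$ the time at which $P_{i+1}$ starts. We move $P_i$ in time and keep all other legs fixed.

Let $e_1,\dots,e_\ell$ be the arcs of $P_i$, and let $J_j$ be a piece of $C_{e_j}$ containing the time at which the leg currently enters $e_j$. If the leg starts at time $x$, it enters $e_j$ at time $h_j(x)$ and ends at time $h_{\ell+1}(x)$, where $h_1(x)=x$ and $h_{j+1}=f_{e_j}\circ h_j$. These functions are continuous and non-decreasing, and $h_j(x)\geq x$. Hence

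$$I=\{x\geq\alpha \;:\; h_{\ell+1}(x)\leq\beta \text{ and } h_j(x)\in J_j \text{ for } j=1,\dots,\ell\}$$

is a compact interval. It contains the current starting time, and every $h_j$ is affine on it.

Each $x\in I$ gives a path-with-waits with the same final state, in which the two waits around $P_i$ sum to

$$(x-\alpha)+(\beta-h_{\ell+1}(x)).$$

This affine function attains its maximum over $I$ at an endpoint $x^*$. Start the leg at $x^*$, so that the total wait does not decrease. There are two cases.

1. If $x^*=\alpha$ or $h_{\ell+1}(x^*)=\beta$, a wait vanishes and $P_i$ is absorbed into a neighboring leg.
2. Otherwise, by continuity, some $h_j(x^*)$ is an endpoint of $J_j$. This endpoint is a breakpoint, because $h_j(x^*)\geq x^*>\alpha\geq0$. So $P_i$ becomes anchored.

In both cases the number of unanchored legs decreases, a contradiction. □

## 4 Building the network

For an anchor $b=(v,\tau)$ and a node $u$, let $E_b(u)$ be the label of $u$ in the forward search started only from $v$ at time $\tau$. Let $L_b(u)$ be its label in the backward search from $b$.

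**Definition 2.** *The vertices of the weighted digraph $H$ are the anchors and the states $(u,E_b(u))$ and $(u,L_b(u))$, for all anchors $b$ and all $u\in U$. Equal states form a single vertex. The arcs are*

- *the* travel arcs *$(u,L_b(u))\to b$ and $b\to(u,E_b(u))$, of weight $0$;*
- *the* waiting arcs *$(u,t)\to(u,t')$, of weight $t'-t$, where $u\in U$ and $t<t'$ are consecutive among the times of the vertices at $u$.*

*States with an infinite time are omitted, together with their arcs.*

The weight of a path in $H$ represents time spent waiting. Time never decreases along an arc of $H$, and it increases along a waiting arc, so all arcs on cycles have weight $0$. For each vertex $(u,t)$ reachable from $(o,0)$, we can thus define $\lambda(u,t)$ as the largest weight of a path from $(o,0)$ to $(u,t)$.

Neither $H$ nor $\lambda$ depends on $W$. The algorithm makes up any missing wait in a single stop, and then drives to $d$.

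> **Algorithm 1:** Computing $T_d(W)$.
>
> 1. Build $H$ and compute $\lambda$.
> 2. For each $u\in U$, set
> $$s(u)=\min\big\{\,t+\max\{0,\,W-\lambda(u,t)\} \;:\; (u,t)\text{ is reachable from }(o,0)\text{ in }H\,\big\}. \tag{1}$$
> Set $s(u)=+\infty$ if there is no such vertex or if $u\notin U$.
> 3. Run a forward search with starting times $s$, and let $\theta^*$ be the label of $d$.
> 4. Return $\theta^*-W$.

**Proposition 3.** *The value $\theta^*$ is the smallest end time of a rested path-with-waits.*

*Proof.* We first show that every rested path-with-waits has end time $\theta\geq\theta^*$. By Proposition 2, we may assume that all its legs $P_0,\dots,P_k$, except possibly $P_k$, are anchored. We have $k\geq1$ because $W>0$. Choose an anchor $b_i$ on $P_i$ for each $i<k$, with $b_0=(o,0)$.

Let the wait between $P_{i-1}$ and $P_i$ take place at $u_i\in U$, from time $\alpha_i$ to time $\beta_i$. The part of $P_{i-1}$ after $b_{i-1}$ and the part of $P_i$ before $b_i$ contain no wait, so

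$$E_{b_{i-1}}(u_i)\leq\alpha_i\quad(1\leq i\leq k),\qquad\qquad L_{b_i}(u_i)\geq\beta_i\quad(1\leq i<k).$$

For $1\leq i<k$, the waiting arcs at $u_i$ therefore give a walk

$$b_{i-1}\to(u_i,E_{b_{i-1}}(u_i))\to\cdots\to(u_i,L_{b_i}(u_i))\to b_i$$

in $H$ of weight at least $\beta_i-\alpha_i$. Concatenate these walks and append the travel arc from $b_{k-1}$ to $(u_k,t)$, where $t=E_{b_{k-1}}(u_k)\leq\alpha_k$. We obtain

$$\lambda(u_k,t)\geq\sum_{i=1}^{k-1}(\beta_i-\alpha_i)\geq W-(\beta_k-\alpha_k).$$

By (1), $s(u_k)\leq\alpha_k+(\beta_k-\alpha_k)=\beta_k$. By consistency, following the arcs of $P_k$ from time $s(u_k)$ reaches $d$ no later than $\theta$. Hence $\theta^*\leq\theta$, and in particular $\theta^*$ is finite.

We now construct a rested path-with-waits that ends by time $\theta^*$. Step 3 provides a path $Q$ that leaves some $u\in U$ at time $s(u)$ and reaches $d$ at time $\theta^*$. Let $(u,t)$ attain the minimum in (1), and take a path of weight $\lambda(u,t)$ from $(o,0)$ to $(u,t)$ in $H$. Follow it in $G$: for a travel arc, drive along the path found by the corresponding search, and for a waiting arc, wait for a duration equal to its weight.

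By consistency and induction, at each vertex $(v,t')$ of this path the vehicle is at $v$ no later than $t'$. It is thus at $u$ by time $t$, having waited $\lambda(u,t)$. Let it wait a further $\max\{0,W-\lambda(u,t)\}$ and then follow $Q$. Its total wait is at least $W$. It leaves $u$ by time $s(u)$, so it reaches $d$ by time $\theta^*$. □

*Proof of Theorem 1.* By Propositions 1 and 3, an optimal solution exists and Algorithm 1 returns its value. It remains to count the operations. Write $B=R+1$.

*Searches.* There are at most $2B+1$ searches. Function evaluations aside, they take $\mathcal{O}(B(m+n\log n))$.

*Evaluations.* An evaluation takes constant time once the relevant piece is known. For $f_e(t)$, this is the last piece whose left endpoint $\tau$ satisfies $\tau\leq t$. For $g_e(t)$, it is the last piece whose left endpoint satisfies $f_e(\tau)\leq t$, if there is one.

Sort the anchors at each node by merging the breakpoint lists of its outgoing arcs, in $\mathcal{O}(n+m+B\log n)$ overall. Treat the anchors $b$ at a given node in order of increasing time. All labels $E_b(u)$ and $L_b(u)$ are then non-decreasing, so the relevant pieces are found with two pointers per arc that only move forward. This costs $\mathcal{O}(m+R)$ for each of the at most $\min\{n,B\}$ nodes that carry anchors, and $\mathcal{O}(m+R)$ for the search of step 3. The total is $\mathcal{O}(B(m+n))$.

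*The network.* By the same monotonicity, the at most $2B$ times $E_b(u)$ and $L_b(u)$ at a node $u\in U$ come in at most $2n$ sorted lists. They include the times of the anchors at $u$. Merging these lists gives all waiting arcs in $\mathcal{O}(Bn\log n)$, and $H$ has $\mathcal{O}(Bn)$ vertices and arcs.

Arcs inside a strongly connected component of $H$ have weight $0$. Contracting these components thus reduces the computation of $\lambda$ to a longest path problem in an acyclic digraph. The contraction, the longest paths and step 2 all take $\mathcal{O}(Bn)$.

*The solution.* Each travel arc is incident to an anchor, so a path of $H$ without repeated vertices has at most $2B$ travel arcs. Each of them stands for fewer than $n$ arcs of $G$. The path-with-waits constructed in Proposition 3 can therefore be written down, and its waits shortened as in Proposition 1, in $\mathcal{O}(Bn)$. □

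**Remark 1.** When $U=V$, repeated nodes can be avoided. In a rested path-with-waits, replacing a cycle by a wait of the same duration preserves the end time and does not decrease the total wait. Doing so before applying Proposition 1 recovers [10, Proposition 3].
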